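\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{The Second-Order Load of All-to-All Coded Computing on Long Rings: Evenly Spaced Replicas Are Suboptimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study all-to-all coded computing on a ring of $\sN$ nodes with broadcast distance $d$ and integer computation load $r$, in the regime $\sN/(dr)\to\infty$. Huang, Cheng, Wan, Sun and Wu placed the optimal normalized communication load between about $\sN^2/(8dr)$ and $\sN^2/(8d)$, and asked for its value under arbitrary file placement. For $r\ge2$, with the number of files unrestricted, we prove that it equals
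\[
\frac{\sN^2}{8dr}+\frac{\sN}{4}+o(\sN).
\]
The converse covers all placements and all nonlinear, interactive codes. The achieving code is linear over any finite field. It uses at most $\sN^2/(dr)$ files, and $\sN$ files suffice if also $r\to\infty$. The second term cannot be attained by spacing the copies of each file evenly: for such placements, which include every placement with $r=1$, the optimum is $\sN^2/(8dr)+\sN/2+O(dr)$. Our scheme perturbs the spacing so that distant copies of the files can cancel, at negligible cost, the interference created when intermediate values leave their sources.
\end{abstract}

\section{Introduction}

Coded distributed computing trades repeated computation for reduced communication. On a shared link, mapping each file at $r$ nodes divides the shuffle load by $r$, and this is optimal \cite{li}. Later work has asked what survives on other topologies, such as fat trees \cite{wan}. Rings are of particular interest because collective operations are often run on them; see \cite{zhou,munim} for recent work on all-reduce.

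Huang, Cheng, Wan, Sun and Wu \cite{huang} introduced a ring model in which a broadcast reaches the nodes within distance $d$. In their all-to-all problem, every node wants its own intermediate value (IV) from every file. They showed that the cyclic placement has optimal normalized communication load (NCL) about $\sN^2/(8d)$ on long rings. For arbitrary placements they proved a lower bound of about $\sN^2/(8dr)$ and left the optimum open. In their scheme, redundant computation gives only an additive gain.

The natural way to close this factor of $r$ is to spread the copies of each file evenly, serve each IV from the nearest copy, and combine opposite flows by reverse carpooling \cite{wu,effros}. This does attain the leading term. Each hop then costs half a broadcast, except the first, which costs a whole one because no neighbor of the source knows the IV yet. This surcharge adds $\sN/2$ to the NCL. Since even spacing also minimizes the average distance to a copy, one might expect nothing further to be possible.

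In this paper we show that exactly half of the surcharge can be removed, and that doing so requires uneven spacing. The following results hold for integer $r$ as $\sN/(dr)\to\infty$.
\begin{itemize}
\item For $r\ge2$ and an unrestricted number of files, the optimal NCL is $\sN^2/(8dr)+\sN/4+o(\sN)$. Thus the optimal average number of broadcasts per IV, which tends to infinity, is determined up to an additive $o(1)$.
\item If also $r\to\infty$, the same formula holds with only $\sN$ files, the original setting of \cite{huang}.
\item If the copies of each file are evenly spaced, the optimal NCL is $\sN^2/(8dr)+\sN/2+O(dr)$. This settles $r=1$ to second order, and shows that even spacing is strictly suboptimal for $r\ge2$.
\end{itemize}

Apart from \cite{huang}, the closest results we know are the capacity theorems for line networks with node constraints and broadcast channels \cite{yazdi,kramerline}. Those works also need bounds stronger than ordinary cuts, but each of their messages has a single source. Our converses use successive conditioning in the manner of the edge-cut bounds of Kramer and Savari \cite{kramer}, on top of the rotating cuts of \cite{huang}. Our code draws on three known ideas: relays that do not decode \cite{goseling}, alignment and neutralization of interference across hops \cite{gou}, and cancellation by cached content in one-dimensional networks \cite{wigger}. What is new is a placement under which one broadcast neutralizes many interfering packets, a shift-register code that exploits it, and a converse that matches the resulting constant.

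Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. Section~\ref{sec:forward} treats all hops after the first. Section~\ref{sec:first} treats the first hop and assembles the scheme. Section~\ref{sec:end} concludes, and the appendices contain the lower bounds.

\emph{Notation}: We write $[k]=\{1,\ldots,k\}$ and $(x)^+=\max\{x,0\}$. An interval of nodes contains integers only, and ``right'' is the direction of increasing index. Throughout,
\[
\ell=\frac{\sN}{r},\qquad \rho=\frac{\ell}{d}=\frac{\sN}{dr}.
\]
All constants in $O(\cdot)$ are absolute.

\section{Problem Formulation}\label{sec:model}

\subsection{System Model}

We use the all-to-all model of \cite{huang} with a general number $\sM$ of files, as in the revised version of that paper and in \cite{li}. The nodes are the elements of $\Z_{\sN}$. A broadcast by node $y$ is heard by $y\pm1,\ldots,y\pm d$.

File $f\in[\sM]$ is stored at a nonempty set $\cP_f\subseteq\Z_{\sN}$, whose elements are its \emph{copies}. The computation load is $r=\sum_f|\cP_f|/\sM$. Different files may have different numbers of copies. For every node $x$, file $f$ has an IV $v_f^x\in\mathbb F^{\sB}$, where $\mathbb F$ is a finite field. The IVs are independent and uniform. Each node of $\cP_f$ initially knows all IVs of file $f$.

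The nodes broadcast according to a fixed finite schedule. Each message is an arbitrary function of the sender's initial IVs and the messages it heard earlier. At the end, node $x$ must know $v_f^x$ for every $f$.

\begin{definition}[Normalized Communication Load]
The NCL $\sT$ of a scheme is the total number of broadcast field symbols divided by $\sM\sB$. Let $\sT^\star(r,d)$ be its infimum over $\sM$, $\sB$, placements of computation load $r$, and codes. Let $\sT^\star_{\sN}(r,d)$ be the infimum with $\sM=\sN$.
\end{definition}

For $\sM=\sN$, this is the number of IV-sized broadcasts per node, denoted $\sT_2$ in \cite{huang}. The number of broadcasts per IV is $\sT/\sN$.

\begin{definition}[Gaps and Even Spacing]
The \emph{right gap} of a copy $y\in\cP_f$ is the least $g\ge1$ with $y+g\in\cP_f$. Its \emph{left gap} is defined symmetrically. When $r$ divides $\sN$, a placement is \emph{evenly spaced} if all gaps equal $\ell$. Let $\sT^\star_{\rm even}(r,d)$ be the infimum of the NCL over such placements, with any number of files and any code.
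\end{definition}

The right gaps of a file sum to $\sN$. Hence, in any placement, the average gap over all $r\sM$ copies is $\ell$.

\subsection{Preliminary}

A \emph{packet} is a piece of an IV, or a linear combination of such pieces. It is \emph{right-ready at $p$} if all nodes of $[p-d,p]$ know it, and \emph{left-ready at $p$} if all nodes of $[p,p+d]$ know it.

Suppose that $a$ is right-ready and $b$ is left-ready at $p$, and that they have equal length. If $p$ broadcasts $a+b$, the nodes of $[p,p+d]$ learn $a$ and those of $[p-d,p]$ learn $b$. This is reverse carpooling \cite{wu,effros}, the basic operation of \cite{huang}. We view it as one broadcast performing a \emph{right move} of $a$ and a \emph{left move} of $b$.

A packet that starts at node $y$ and travels right is \emph{released} once all nodes of $[y,y+d]$ know it. It is then right-ready at $y+d$. Release to the left is symmetric. An uncoded broadcast releases a packet.

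\section{Main Results}\label{sec:main}

There are absolute constants $\rho_0$ and $C$ such that the following theorems hold for all positive integers $\sN,r,d$ with $\rho=\sN/(dr)\ge\rho_0$. All upper bounds are attained by linear codes over any finite field.

\begin{theorem}\label{th:main}
If $r\ge2$ and $\rho\ge\rho_0$, then
\begin{equation}
-C\rho^{-1/4}\,\sN\ \le\ \sT^\star(r,d)-\frac{\sN^2}{8dr}-\frac{\sN}{4}\ \le\ C\rho^{-1/3}\,\sN .
\end{equation}
The upper bound is attained with at most $\sN\rho$ files, each stored at exactly $r$ nodes.
\end{theorem}
\begin{proof}
See Section~\ref{sec:general} for the scheme and Appendix~\ref{app:all} for the converse.
\end{proof}

\begin{theorem}\label{th:N}
If $r\ge2$ and $\rho\ge\rho_0$, then with $\sN$ files
\begin{equation}
-C\rho^{-1/4}\,\sN\ \le\ \sT^\star_{\sN}(r,d)-\frac{\sN^2}{8dr}-\frac{\sN}{4}\ \le\ C\big(\rho^{-1/3}+r^{-1/2}\big)\sN .
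\end{equation}
Moreover, for every $r\ge1$ with $\rho\ge\rho_0$,
\begin{equation}\label{eq:base}
\sT^\star_{\sN}(r,d)\le\frac{\sN^2}{8dr}+\frac{\sN}{2}+Cdr .
\end{equation}
\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{th:main}. The upper bounds are proved in Sections~\ref{sec:general} and~\ref{sec:base}, respectively.
\end{proof}

\begin{theorem}\label{th:even}
If $r\ge1$ divides $\sN$ and $\rho\ge\rho_0$, then
\begin{equation}
\left|\sT^\star_{\rm even}(r,d)-\frac{\sN^2}{8dr}-\frac{\sN}{2}\right|\le Cdr .
\end{equation}
In particular, $\sT^\star(1,d)=\sN^2/(8d)+\sN/2+O(d)$ for $\sN\ge\rho_0d$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:base} for the scheme and Appendix~\ref{app:even} for the converse. When $r=1$, every file has one copy, so every placement is evenly spaced.
\end{proof}

\begin{remark}
Since $dr=\sN/\rho$, even spacing loses $(1/4+o(1))\sN$ for every $r\ge2$ as $\rho\to\infty$, whatever code is used with it. The optimal NCL is also asymptotically $r$ times smaller than that of the cyclic placement. For all-to-all computing, the merely additive gain found in \cite{huang} is therefore a feature of the cyclic placement.
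\end{remark}

\begin{remark}
For $r=1$, the scheme of \cite{huang} has NCL $\frac{\sN^2}{8d}+\big(\frac34-\frac1{4d}\big)\sN+O(d)$. By Theorem~\ref{th:even}, it is second-order optimal exactly when $d=1$.
\end{remark}

\section{Coded Transmission of Released Packets}\label{sec:forward}

Rounding each route up to a whole number of hops would change the second-order term when $d\ge2$. This section removes that loss.

\subsection{An Illustrative Example}

Let $d=2$. Suppose that $a$ is right-ready at $0$ and wanted by node $3$, while $b$ is right-ready at $1$ and wanted by node $4$. Separate forwarding takes four moves. Instead, let nodes $0,1,2$ send $a$, $a+b$, $b$, in this order. Node $2$ obtains $b$ from the first two messages. Node $3$ obtains $a$ from the last two, and node $4$ hears $b$. Three moves have covered a total distance of $3d$.

\subsection{General Scheme}

\begin{lemma}\label{lem:forward}
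Suppose that, for every $p\in\Z_{\sN}$ and $t\in[\tau]$, one packet is right-ready at $p$ and wanted by $p+t$, and one is left-ready at $p$ and wanted by $p-t$. Let all packets have the same even length. They can be delivered with each node broadcasting the equivalent of at most
\[
\frac{\tau(\tau+1)}{2d}+2d
\]
packets.
\end{lemma}
\begin{proof}
We describe right moves only. Each step is performed for all $p$ simultaneously, together with its mirror image. In each step, every node then makes one right move and one left move, which share a broadcast.

A single move takes a packet that is right-ready at $p$ and makes it right-ready at $p+d$. If $d$ divides $t$, we use $t/d$ such moves.

Now let $0<e<d$. Suppose that $a$ is right-ready at $p$ and $b$ is right-ready at $p+e$. Make three moves.
\begin{enumerate}
\item Node $p$ moves $a$. Now $a$ is known on $[p-d,p+d]$, so $a+b$ is right-ready at $p+e$.
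\item Node $p+e$ moves $a+b$. Now $b$ is known on $[p,p+d]$, so it is right-ready at $p+d$.
\item Node $p+d$ moves $b$. Now $b$ is known up to $p+2d$, and hence $a$ is known up to $p+d+e$.
\end{enumerate}
Follow these with $k-1$ single moves of each packet, where $k\ge1$. In $2k+1$ moves, $a$ advances by $kd+e$ and $b$ by $kd+d-e$.

For $1\le k<\lfloor\tau/d\rfloor$ and $0<e<d$, apply this procedure to the first half of the packet with parameters $(p,kd+e)$ and the second half of the packet with parameters $(p+e,kd+d-e)$. Every half of these packets is used once. For fixed $k$, the cost per node is
\[
\frac{(d-1)(2k+1)}{2}=\sum_{e=1}^{d-1}\frac{kd+e}{d}.
\]
Fewer than $2d$ values of $t$ remain. For each of them, use $\lceil t/d\rceil$ single moves. The total is at most $\sum_{t\le\tau}t/d+2d$.
\end{proof}

We will combine the lemma with the following inequality, valid when $2\gamma$ is an integer:
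\begin{equation}\label{eq:avg}
\frac{\tau_1(\tau_1+1)+\tau_2(\tau_2+1)}{2}\le\gamma^2
\qquad\text{for }\tau_1=\lfloor\gamma\rfloor,\quad \tau_2=\lceil\gamma\rceil-1 .
\end{equation}
Indeed, the left side is $\gamma^2$ if $\gamma$ is an integer, and $\gamma^2-1/4$ otherwise.

\subsection{The Load with Uncoded Release}\label{sec:base}

Store $\sN$ files at the $\sN$ shifts of $\{\lfloor k\ell\rfloor:0\le k<r\}$. All gaps are within $1$ of $\ell$, and the placement is evenly spaced if $r$ divides $\sN$.

Split each IV into two packets, and let the nearest copy release them by uncoded broadcasts. In case of a tie, the two nearest copies release one packet each. Each end of a gap $g$ thus serves two layers of packets, at distances up to $\lfloor g/2\rfloor$ and $\lceil g/2\rceil-1$. Packets at distance at most $d$ arrive on release.

Apply Lemma~\ref{lem:forward} to the rest of each layer, taken over all shifts, and use \eqref{eq:avg} with $\gamma=g/2-d$. Summing over the $r$ gaps gives
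\[
\sT\le\sum_g\left(g-1+\frac{(g-2d)^2}{8d}+2d\right)=\frac{\sN^2}{8dr}+\frac{\sN}{2}+O(dr).
\]
This proves \eqref{eq:base} and the upper bound of Theorem~\ref{th:even}.

\section{Coded Transmission on the First Hop}\label{sec:first}

We still spend about one broadcast per released packet. These broadcasts will also deliver the packets that are farthest from their destinations, which we call \emph{riders}.

\subsection{An Illustrative Example}

Let $d=1$, and suppose that nodes $1,\ldots,h-1$ must release packets $u_1,\ldots,u_{h-1}$ to the left. Suppose also that node $0$ already knows $U=\sum_y u_y$. Node $0$ broadcasts $U$. Each node $y$ in turn subtracts $u_y$ from what it heard and broadcasts the result. Its left neighbor learns $u_y$ as the difference of two successive messages.

If node $1$ also adds a packet $z'$ in one extra broadcast, then node $h$ receives exactly $z'$. This packet crosses the whole interval at the cost of two extra broadcasts.

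The difficulty is to supply $U$. It can be formed from the next copies of the files, about $\ell$ nodes away. Under even spacing, those copies lie at $h-1$ different nodes, and collecting the sum is too expensive. If the spacing is perturbed so that $W$ consecutive sources have their next copies at one node, about $h/W$ insertions suffice. The sum must still travel to node $0$. The next code carries it there inside broadcasts that release other packets.

\subsection{A Two-Pass Code on the Line}

We work on the line $\Z$ with broadcast distance $d$. Fix integers $\theta$, $h>d$ and $W\ge1$. Define \emph{hubs} $q_j=\theta+jh$ and \emph{segments} $\cI_j=[q_j+1,q_{j+1}-1]$. An \emph{instance} consists of the following data for each $j\in[W]$.
\begin{itemize}
\item A set of \emph{sources} in $\cI_j$, all congruent modulo $d$. Source $y$ knows packets $a_y,b_y,c_y$ wanted by $q_{j+1}$, and a packet $u_y$ wanted by $q_j$.
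\item For each of these sources, a \emph{right helper} in $\cI_{j+2}$ and a \emph{left helper} in $\cI_{j-2}$, both knowing its four packets. The sources in $\cI_j$ use at most $K$ distinct helpers on each side.
\item A rider $z_j$ wanted by $q_j$ and known by a node in $\cI_j$ and a node in $\cI_{j-1}$.
\item A rider $z'_j$ wanted by $q_{j+1}$ and known by a node in $\cI_j$.
\end{itemize}
Let $A_j$ and $U_j$ be the sums of $a_y$ and of $u_y$ over the sources in $\cI_j$, and let $A_0=0$.

\begin{lemma}\label{lem:line}
Every instance has a linear code in two passes, using at most
\begin{equation}\label{eq:linecost}
4(W+4)\left(\frac hd+2K+4\right)
\end{equation}
packet broadcasts, with the following properties.
\begin{enumerate}
\item The first pass releases all $a_y,b_y,c_y$ to the right.
\item Suppose that all $a_y$ are delivered to their hubs between the passes. Then the second pass releases all $u_y$ to the left and delivers all $z'_j$. Moreover, $q_j$ knows $z_j+U_j$ for each $j\in[W]$.
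\end{enumerate}
\end{lemma}
\begin{proof}
Each pass carries a state through a sequence of \emph{stops} in order of position. At a stop, a node updates the state and broadcasts it. A node with several roles makes a separate stop for each role.

In each segment visited, put a stop at every node of one residue class modulo $d$, chosen to contain the sources. Stops in this class that are not sources leave the state unchanged. Hubs are also stops. Consecutive stops are therefore at most $d$ apart, so each knows the preceding state.

\emph{First pass.} This pass runs from right to left through $\cI_{W+2},\ldots,\cI_{-1}$. The state is a triple of packets, initially zero. A hub records the first coordinate and then applies
\begin{equation}\label{eq:shift}
(S_0,S_1,S_2)\longmapsto(S_1,S_2,S_0+S_1).
\end{equation}
For each source, with packets $a,b,c,u$, the source and its helpers perform the additions in Table~\ref{tab:state}. A helper serving several sources on the same side adds the sum of their terms in one stop.

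\begin{table}[htbp]
\centering
\caption{Contribution of one source in $\cI_j$ to the first pass}
\label{tab:state}
\begin{tabular}{llll}
\toprule
Stop & Operation & Recorded & State afterwards\\
\midrule
Right helper in $\cI_{j+2}$ & add $(0,a,b+u)$ & & $(0,\ a,\ b+u)$\\
Hub $q_{j+2}$ & apply \eqref{eq:shift} & $0$ & $(a,\ b+u,\ a)$\\
Hub $q_{j+1}$ & apply \eqref{eq:shift} & $a$ & $(b+u,\ a,\ a+b+u)$\\
Source in $\cI_j$ & add $(-b,-a,c-a-b)$ & & $(u,\ 0,\ c+u)$\\
Hub $q_j$ & apply \eqref{eq:shift} & $u$ & $(0,\ c+u,\ u)$\\
Hub $q_{j-1}$ & apply \eqref{eq:shift} & $0$ & $(c+u,\ u,\ c+u)$\\
Left helper in $\cI_{j-2}$ & add $-(c+u,u,c+u)$ & & $(0,\ 0,\ 0)$\\
\bottomrule
\end{tabular}
\end{table}

For the rider $z_j$, its holder in $\cI_j$ adds $(z_j,0,0)$. Hub $q_j$ records $z_j$ and turns this contribution into $(0,0,z_j)$. The holder in $\cI_{j-1}$ then subtracts it.

All operations are linear, so the contributions superpose. For $j\in[W]$, hub $q_j$ therefore records
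\begin{equation}\label{eq:record}
z_j+A_{j-1}+U_j .
\end{equation}
The stop preceding a source $y$ lies in $[y,y+d]$. Every node of this interval thus knows the state both before and after the update at $y$. The difference is $(-b_y,-a_y,c_y-a_y-b_y)$, which determines $a_y,b_y,c_y$. This proves the first property.

\emph{Second pass.} Hub $q_j$ has now received the summands of $A_{j-1}$, so it obtains $z_j+U_j$ from \eqref{eq:record}. For each $j\in[W]$, it broadcasts this packet as the initial state of a run from left to right through $\cI_j$.

Each source $y$ subtracts $u_y$. The holder of $z_j$ in $\cI_j$ subtracts $z_j$, and the holder of $z'_j$ adds $z'_j$. The final state is $z'_j$, and $q_{j+1}$ hears it. All nodes of $[y-d,y]$ know the states before and after the update at a source $y$, so they learn $u_y$. This proves the second property.

\emph{Cost.} In either pass, each segment accounts for at most $h/d+1$ stops in the residue class, one hub, $2K$ helper stops and two rider stops. There are at most $W+4$ segments. The two passes send three packets and one packet per stop, respectively, which gives \eqref{eq:linecost}.
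\end{proof}

The constant $1/4$ can already be seen here. When $K\ll h/d$, a segment uses about $4h/d$ broadcasts to release up to about $4h/d$ packets. It also delivers two riders, each of which would otherwise cost about $h/(2d)$ broadcasts. The saving is one quarter of a broadcast per packet.

\subsection{File Placement}

Take a list of $r$-element subsets of $\Z_{\sN}$, called \emph{patterns}. For every pattern in the list and each of its $\sN$ shifts, create one file stored at the shifted set.

A \emph{site} is a pattern in the list together with one of its elements. It has a left gap and a right gap. For a site and a node $y$, exactly one shift moves the site to $y$; we call the corresponding file \emph{the file of that site at $y$}. If there are $n$ sites, each node stores $n$ files, and $\sM=n\ell$.

A \emph{bundle} is a sequence of $W$ distinct sites whose pairs of left and right gaps are
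\begin{equation}\label{eq:bundle}
(g^-+td,\ g^+-td),\qquad t=0,\ldots,W-1,
\end{equation}
for some $g^-,g^+$. Consider the file of site $t$ at node $y_0+td$, for each $t$. All $W$ of these files have copies at the same two nodes, $y_0-g^-$ and $y_0+g^+$.

Call the placement \emph{$(W,\eta)$-bundled} if every gap lies in $[\ell-Wd,\ell+Wd]$, and all but at most $\eta n$ sites are partitioned into bundles.

\begin{lemma}\label{lem:place}
Let $r\ge2$ and $1\le W\le\rho/100$ be integers. There is a $(W,0)$-bundled placement with $\sN W^3$ files, and a $(W,6W/r)$-bundled placement with $\sN$ files.
\end{lemma}
\begin{proof}
Since $r\ge2$, there is a coloring $\chi:\Z_r\to[3]$ with $\chi(k)\ne\chi(k+1)$ for all $k$. For each $\xi\in\{0,\ldots,W-1\}^3$, take the pattern
\[
\big\{\lfloor k\ell\rfloor+d\,\xi_{\chi(k)}:0\le k<r\big\}.
\]
Its gaps differ from $\ell$ by at most $1+(W-1)d\le Wd$. Fix $k$ and vary only $\xi_{\chi(k)}$. Element $k$ moves in steps of $d$ while its two neighbors stay fixed, so these $W$ sites form a bundle. Such bundles partition all sites.

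For the second placement, we specify one pattern by its gaps. Start with $r$ gaps summing to $\sN$, arranged as a run of $\lfloor\ell\rfloor$'s followed by a run of $\lceil\ell\rceil$'s. Consider a run of $r'$ gaps equal to $g$, and put $k=\lfloor r'/(2W)\rfloor$.

If $k\ge1$, divide its first $2Wk$ gaps into stretches $t=0,\ldots,W-1$ of length $2k$. In stretch $t$, replace the gaps alternately by $g+td$ and $g-td$. This preserves their sum and keeps them within $Wd$ of $\ell$. Each stretch has $2k-1$ interior sites. Corresponding interior sites of the $W$ stretches form a bundle, in increasing or decreasing order of $t$.

Each run therefore supplies at least $r'-3W$ bundled sites; this also holds trivially when $k=0$. At most $6W$ sites remain.
\end{proof}

\subsection{General Scheme}\label{sec:general}

\begin{proposition}\label{prop}
For a $(W,\eta)$-bundled placement with $1\le W\le\rho/100$, and $\sB$ divisible by $8W$, there is a linear code with
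\begin{equation}
\frac{\sT}{\sN}\le\frac{\rho}{8}+\frac14+O\!\left(\frac1W+\frac{W^2}{\rho}+\eta\right).
\end{equation}
\end{proposition}
\begin{proof}
Set $h=\lceil\ell/2\rceil+2Wd$. Every gap $g$ satisfies
\begin{equation}\label{eq:slack}
0<2h-g<8Wd .
\end{equation}

\emph{1) Ordinary packets and riders.}
Split each IV into $4W$ packets labeled $(j,i)\in[W]\times[4]$. For a gap $g$, define
\[
\lambda_i(g)=\begin{cases}
\lfloor(g-d)/2\rfloor,& i\text{ odd},\\
\lceil(g-d)/2\rceil-1,& i\text{ even}.
\end{cases}
\]
Then $\lambda_i(g)<g/2$ and
\begin{equation}\label{eq:lambda}
h-8Wd\le\ell/2-Wd-1\le\lambda_i(g)\le\ell/2+Wd .
\end{equation}

Let $y$ and $y+g$ be consecutive copies of file $f$, and let $y<x<y+g$. Packet $(j,i)$ of $v_f^x$ is \emph{ordinary} if $x-y\le\lambda_i(g)$ or $y+g-x\le\lambda_i(g)$. Its source is $y$ in the first case and $y+g$ in the second. Otherwise it is a rider.

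Since $\lambda_1(g)+\lambda_2(g)=g-d-1$, each gap contains exactly $4Wd$ riders. There are $\sN n$ gaps in all. By rotational symmetry, each node wants exactly $4Wdn$ riders.

The destination $x$ of a rider is at distance at most $(g+d)/2<h$ from both ends of its gap. Hence the rider is known by a node in $[x-h+1,x-1]$ and by a node in $[x+1,x+h-1]$. It can therefore take either rider role in any instance that has a hub at $x$.

\emph{2) Forming the instances.}
We run the line code on the ring by letting node $y\bmod\sN$ perform all operations of position $y$. Positions within distance $d$ map to nodes within distance $d$. This simulation remains valid when an instance winds around the ring several times.

A \emph{row} is a bundle together with an offset $e\in\{0,\ldots,Wd-1\}$. Given a row and $\theta\in\{0,\ldots,\sN-1\}$, put $q_j=\theta+jh$. For $j\in[W]$, let the sources in $\cI_j$ be the positions
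\begin{equation}\label{eq:sources}
y=q_j+e+(kW+t)d,\qquad k\in\Z,\quad 0\le t<W,
\end{equation}
that satisfy $8Wd\le y-q_j\le h-8Wd$. Source $y$ uses the file $f$ of site $t$ of the bundle at $y$. Its helpers are the adjacent copies of $f$.

By \eqref{eq:slack} and the margin $8Wd$, these helpers lie in $\cI_{j-2}$ and $\cI_{j+2}$. By \eqref{eq:bundle}, their positions depend on $k$ but not on $t$. Only values $1\le k\le h/(Wd)$ occur, so we may take $K=h/(Wd)$.

On these hubs and sources we run two instances.
\begin{itemize}
\item In the first, $a_y,b_y,c_y$ are packets $(j,1),(j,2),(j,3)$ of $v_f^{q_{j+1}}$, and $u_y$ is packet $(j,4)$ of $v_f^{q_j}$.
\item The second uses Lemma~\ref{lem:line} with left and right exchanged. Here $a_y,b_y,c_y$ are packets $(j,1),(j,2),(j,3)$ of $v_f^{q_j}$, and $u_y$ is packet $(j,4)$ of $v_f^{q_{j+1}}$.
\end{itemize}
By \eqref{eq:lambda}, all these packets are ordinary and have source $y$.

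Conversely, consider an ordinary packet whose source is a bundled site and whose distance lies in $[8Wd,h-8Wd]$. Its site determines the bundle and $t$. Its direction and distance determine $y-q_j$, and hence $e$ and $k$. Its label gives $j$ and, together with its direction, selects one of the two instances. Finally, its destination determines $\theta$. Thus every such packet occurs exactly once.

The number of rows is $d$ times the number of bundled sites. Add rows without sources until there are $nd$ rows, and run both instances for these as well. There are then $2nd\sN$ instances. As $\theta$ varies, each row and orientation offers every node $2W$ rider places. Each node has $4Wdn$ places in all, so we can assign every rider to one of them.

\emph{3) Schedule.}
The scheme has four phases.
\begin{enumerate}
\item[(a)] Run the first pass of every instance. Release by uncoded broadcasts all ordinary packets that occur in no instance.
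\item[(b)] Deliver all ordinary packets with $i\le3$ by Lemma~\ref{lem:forward}.
\item[(c)] Run the second pass of every instance.
\item[(d)] Deliver all ordinary packets with $i=4$ by Lemma~\ref{lem:forward}.
\end{enumerate}
To check that Lemma~\ref{lem:forward} applies, fix a label $(j,i)$ and a gap $g$ of a pattern, and consider all $\sN$ shifts of that gap. The ordinary packets concerned have been released in an earlier phase. Those at distance at most $d$ have arrived. The others form exactly the family in Lemma~\ref{lem:forward}, with $\tau=\lambda_i(g)-d$.

Phase (b) delivers every $a_y$, as the second passes require. Phase (c) delivers the riders $z'_j$. After phase (d), each hub knows its $U_j$ and recovers $z_j$ from $z_j+U_j$. All demands are therefore met.

\emph{4) Load.}
We count IV-sized broadcasts, averaged over the nodes. Apply \eqref{eq:avg} with $\gamma=(g-3d)/2$. The $n$ gaps of the patterns have mean $\ell$ and differ from it by at most $Wd$. Hence phases (b) and (d) cost at most
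\begin{equation}\label{eq:c1}
\sum_g\left(\frac{(g-3d)^2}{8d}+2d\right)
= n\left(\frac{\ell^2}{8d}-\frac{3\ell}{4}+O(W^2d)\right).
\end{equation}
A packet is a fraction $1/(4W)$ of an IV. By \eqref{eq:linecost}, the instances cost at most
\begin{equation}\label{eq:c2}
2nd\left(1+\frac4W\right)\left(\frac hd+\frac{2h}{Wd}+4\right)
=n\left(\ell+O\Big(\frac{\ell}{W}+Wd\Big)\right).
\end{equation}
By \eqref{eq:lambda}, uncoded release involves at most $30Wd$ IVs per bundled site and at most $2\ell$ per other site. Its cost is $O(n(Wd+\eta\ell))$.

Adding this to \eqref{eq:c1} and \eqref{eq:c2}, and dividing by $\sM=n\ell$, gives the bound on $\sT/\sN$.
\end{proof}

For Theorem~\ref{th:main}, take the first placement of Lemma~\ref{lem:place} with $W=\lfloor\rho^{1/3}\rfloor$. For Theorem~\ref{th:N}, take the second with $W=\lfloor\min\{\rho^{1/3},r^{1/2}\}\rfloor$. In both cases $W\le\rho/100$ when $\rho\ge1000$, and Proposition~\ref{prop} gives the stated upper bound.

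\section{Concluding Remark and Future Directions}\label{sec:end}

For integer $r$ and $\sN/(dr)\to\infty$, we determined the optimal all-to-all NCL through its second term when the number of files is unrestricted. The second coefficient is $1/2$ without replication and $1/4$ for every $r\ge2$. With evenly spaced copies it stays at $1/2$.

The results are asymptotic. We have not optimized the constants, and the sequential passes make no attempt to minimize latency. With exactly $\sN$ files and fixed $r\ge2$, our bounds confine the second coefficient to $[1/4,1/2]$ but do not determine it. It would also be interesting to know whether the third term has order $\sN\rho^{-1/3}$. In our scheme, this order comes from balancing the longer routes caused by uneven gaps against the broadcasts made by helpers.

\appendices

\section{A Lower Bound on NCL for Arbitrary Placement}\label{app:all}

Fix any scheme with $r\ge2$, and measure entropy in units of one IV. We first prove an inequality for three neighboring arcs. We then average it over rotations and choose the middle length according to the placement.

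Let $s,t$ be positive integers with $2s+t+4d\le\sN$. Take consecutive disjoint arcs
\[
\cB_0,\ \cA_1,\ \cB_1,\ \cA_2,\ \cB_2,\ \cA_3,\ \cB_3
\]
with $d,s,d,t,d,s,d$ nodes, respectively. Let $Z_i$ collect all messages sent from $\cB_i$. Let $F_i$ collect all IVs of the files stored in $\cA_i$, and let $D_i$ collect all IVs wanted in $\cA_i$.

Every outside neighbor of $\cA_i$ belongs to $\cB_{i-1}\cup\cB_i$. By induction on time, $(F_i,Z_{i-1},Z_i)$ determines every message sent or heard in $\cA_i$. It therefore determines $D_i$.

Put $G=(F_1,F_2,F_3,D_1,D_3)$. Then
\begin{align*}
H(Z_0)+H(Z_1)&\ge H(Z_0,Z_1\mid F_1)\\
&=H(D_1\mid F_1)+H(Z_0,Z_1\mid F_1,D_1)\\
&\ge H(D_1\mid F_1)+H(Z_1\mid G).
\end{align*}
In the same way, $H(Z_2)+H(Z_3)\ge H(D_3\mid F_3)+H(Z_2\mid G)$. Since $(G,Z_1,Z_2)$ determines $D_2$, we also have $H(Z_1\mid G)+H(Z_2\mid G)\ge H(D_2\mid G)$. Together these give
\begin{equation}\label{eq:three}
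\sum_{i=0}^3H(Z_i)\ge H(D_1\mid F_1)+H(D_3\mid F_3)+H(D_2\mid G).
\end{equation}
By independence, for $i=1,3$ the term $H(D_i\mid F_i)$ is $s$ times the number of files with no copy in $\cA_i$. The last term is $t$ times the number of files with no copy in $\cA_1\cup\cA_2\cup\cA_3$.

Sum \eqref{eq:three} over the $\sN$ rotations of the arcs. Each node lies in one of the four blocks $4d$ times, so the left side sums to at most $4d\,\sT\sM$. File $f$ meets at most $s|\cP_f|$ rotations of an arc of $s$ nodes. Each of the first two terms therefore sums to at least $s\sM(\sN-sr)$.

Let $\Psi_t$ be the number of pairs of a file and a rotation for which the file misses $\cA_1\cup\cA_2\cup\cA_3$, divided by $r\sM$. We obtain
\[
\frac{4d\,\sT}{r}\ge2s(\ell-s)+t\Psi_t .
\]
Take $s=\lfloor\ell/2\rfloor$, so that $2s(\ell-s)\ge\ell^2/2-2$. Then
\begin{equation}\label{eq:psi}
\frac{\sT}{\sN}\ge\frac{\rho}{8}+\frac{t\Psi_t}{4d\ell}-\frac1{2d\ell}.
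\end{equation}
Because $\sN\ge2\ell$, every integer $1\le t\le\ell/2$ is admissible when $\rho\ge8$.

Choose one of the $r\sM$ copies uniformly, and let $g^-,g^+$ be its left and right gaps. These have the same distribution, with mean $\ell$. Define
\[
\mu=\mathbb E\big[(g^+-\ell)^+\big]=\mathbb E\big[(\ell-g^+)^+\big],\qquad \epsilon=\rho^{-1/4}.
\]
We bound $\Psi_t$ in two ways.

First, a file misses all three arcs if the $2s+t+2d$ nodes from $\cA_1$ to $\cA_3$ lie strictly inside one of its gaps. A gap $g$ admits $(g-2s-t-2d)^+$ such rotations. Since $2s\le\ell$,
\begin{equation}\label{eq:long}
\Psi_t\ge\mu-t-2d .
\end{equation}

Second, consider a copy whose two gaps are both at least $s+t+2d$. In the $2d$ rotations that put it in $\cB_1\cup\cB_2$, it is the only copy of its file in the stretch from $\cA_1$ to $\cA_3$. The file then misses all three arcs, and no pair of a file and a rotation is counted twice. Thus
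\begin{equation}\label{eq:regular}
\Psi_t\ge2d\,\Pr\big[\min\{g^-,g^+\}\ge s+t+2d\big].
\end{equation}

Both choices of $t$ below are admissible when $\rho_0$ is large enough.
\begin{itemize}
\item Suppose that $\mu\ge3\epsilon^2\ell$, and take $t=\lceil\epsilon^2\ell\rceil$. Since $\epsilon^2\ell=d\sqrt\rho\ge3d$, inequality \eqref{eq:long} gives $\Psi_t\ge\epsilon^2\ell$. Hence $t\Psi_t\ge\epsilon^4\ell^2=d\ell$.
\item Suppose that $\mu<3\epsilon^2\ell$. By Markov's inequality, each of $g^-,g^+$ is less than $(1-\epsilon)\ell$ with probability at most $3\epsilon$. Take $t=\lfloor(1/2-\epsilon)\ell\rfloor-2d$, so that $s+t+2d\le(1-\epsilon)\ell$. By \eqref{eq:regular},
\[
t\Psi_t\ge2d(1-6\epsilon)\big((1/2-\epsilon)\ell-3d\big)=(1-O(\epsilon))\,d\ell .
\]
\end{itemize}
In either case, \eqref{eq:psi} gives $\sT/\sN\ge\rho/8+1/4-O(\rho^{-1/4})$. This is the lower bound of Theorem~\ref{th:main}.

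\section{A Lower Bound on NCL for Evenly Spaced Placement}\label{app:even}

Here $\ell$ is an integer and each $\cP_f$ is one residue class modulo $\ell$. Put $s=\lfloor\ell/2\rfloor-d$ and $s'=\lceil\ell/2\rceil-d$. Divide $\Z_\ell$ into consecutive arcs of sizes $s,d,s',d$. Let $\cA,\cB,\cA',\cB'$ be their preimages in $\Z_{\sN}$.

Let $Z$ collect the messages sent from $\cB\cup\cB'$. Let $F$ and $D$ collect the IVs initially known and wanted in $\cA$, and define $F'$ and $D'$ likewise for $\cA'$. As in Appendix~\ref{app:all}, $(Z,F)$ determines $D$ and $(Z,F')$ determines $D'$. Therefore
\begin{align*}
H(Z)&\ge H(D\mid F)+H(Z\mid F,D)\\
&\ge H(D\mid F)+H(D'\mid F,D,F').
\end{align*}
The first term is $rs$ times the number of files not stored in $\cA$. The second is $rs'$ times the number of files stored in $\cB\cup\cB'$. This is where even spacing is used: a file with one copy in these blocks has all its copies there.

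Sum over the $\ell$ rotations. Every node lies in the blocks $2d$ times. Every file misses $\cA$ exactly $\ell-s$ times and lies in the blocks $2d$ times. Using $s+s'=\ell-2d$, we get
\begin{align*}
\frac{2d\,\sT}{r}&\ge s(\ell-s)+2ds'=ss'+2d(\ell-2d)\\
&\ge\frac{(\ell-2d)^2-1}{4}+2d(\ell-2d)
=\frac{\ell^2}{4}+d\ell-3d^2-\frac14 .
\end{align*}
Hence $\sT\ge\sN^2/(8dr)+\sN/2-2dr$, which is the lower bound of Theorem~\ref{th:even}.

\end{document}
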